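\documentclass[a4paper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\slin}{\sigma^{*}_q}

\title{Optimality of the Cyclic Code on Generalized Cycles Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A \textit{generalized cycle} is a uniprior index coding problem whose messages are the edges of an Eulerian directed graph on the receivers. Its \textit{cyclic code} saves one transmission for each cycle of a largest cycle decomposition, and is known to be optimal when the graph has no minor in the Petersen family. We ask whether the generalized cycles on which this code is optimal can be recognised. From any single unicast problem of broadcast rate $\beta$ and any positive integer $K$, we construct a generalized cycle, together with a largest decomposition, whose cyclic code exceeds the optimal rate by exactly $\max\{K-\beta,0\}$. The same formula holds for scalar linear codes over every finite field. Combined with a recent undecidability theorem for general single unicast problems, this shows that no algorithm decides whether the cyclic code of a generalized cycle is optimal among all codes. Deciding whether a scalar linear code over a fixed finite field beats it is NP-complete, even if each receiver holds at most two messages. The main tool is a way of making any directed graph Eulerian, using fifteen new receivers, that changes the optimal saving by a known amount.
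\end{abstract}

\section{Introduction}
In index coding (IC) \cite{BiK,BBJK}, a source broadcasts to receivers that already hold some of its messages, and tries to meet all demands with few transmissions. The problem is \textit{uniprior} if no message is held by two receivers. When each receiver holds a single message, an optimal code can be found in polynomial time \cite{OnH}.

Mareedu and Krishnan \cite{MaK} introduced \textit{generalized cycles} as a next case. Here every message is demanded once, and every receiver demands as many messages as it holds, so the $n$ messages form an Eulerian directed graph. Coding along each cycle of a largest decomposition gives the \textit{cyclic code}, of length $n-\nu_e$. No code has rate below $n-\tau_e$, where $\tau_e$ is the size of a smallest feedback edge set. By a theorem of Seymour \cite{Sey}, the bounds agree when the graph has no minor in the Petersen family. Cyclic codes are also optimal for planar unicast problems \cite{YuN}; their use for general problems is studied in \cite{CASL}. In \cite{MaK} it is deduced from \cite{PeP} that computing $\tau_e$ is NP-hard, while the complexity of the optimal rate itself is left open.

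These results give sufficient conditions for the cyclic code to be optimal, and one would like a condition that is also necessary. We ask whether any checkable condition of this kind exists: \textit{given a generalized cycle, can one tell whether its cyclic code is optimal?}

For unrestricted problems, much is known to be hard. The optimal scalar linear length is NP-hard to compute \cite{Pee}, and solvability of network coding is undecidable \cite{Li,KuY}. The closest result to ours is the recent theorem \cite[Theorem 9]{Und} that one cannot decide whether a single unicast problem has rate below a given integer, even when a linear code of that length is supplied. Two obstacles separate it from our question. First, the instance must be Eulerian. Balancing the degrees through one new vertex, as is done for $\tau_e$ in \cite{PeP}, can remove the whole advantage of coding over cycles (Remark \ref{remnaive}). Second, the threshold must be met exactly by a cyclic code, whereas the best cyclic code of a given instance may be far above it. We obtain the following results.
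\begin{itemize}
\item \textit{Balancing: }Any uniprior problem in which each message is held once and demanded once extends to a generalized cycle with fifteen more receivers. The optimal saving, the optimal scalar linear saving and the cyclic saving all grow by the same known integer (Theorem \ref{thmbalance}). It follows that generalized cycles realise the rate of every single unicast problem, up to an explicit integer shift (Theorem \ref{thmuniversal}).
\item \textit{Prescribing the loss of the cyclic code: }For every single unicast problem of rate $\beta$ and every positive integer $K$, there is a generalized cycle whose cyclic code loses exactly $\max\{K-\beta,0\}$ (Theorem \ref{thmgap}).
\item \textit{Undecidability: }Using \cite{Und}, we conclude that optimality of the cyclic code on generalized cycles is undecidable (Theorem \ref{thmundecidable}). This holds even when a largest decomposition is supplied with a certificate that it is largest.
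\item \textit{Two messages per receiver: }For scalar linear codes over a fixed finite field, deciding whether the cyclic code can be beaten is NP-complete, even when each receiver holds at most two messages (Theorem \ref{thmnp}).
\end{itemize}

\textit{Notations and a few basic definitions: }All graphs are finite, directed and loopless, and cycles are directed. Parallel edges are allowed. A graph is \textit{balanced} if every vertex $u$ has in-degree $d^-(u)$ equal to its out-degree $d^+(u)$, and \textit{Eulerian} if it is also connected. The edges of a balanced graph can be partitioned into cycles greedily, and such a partition is a \textit{decomposition}. We write $\nu_e(\cG)$ for the maximum number of edge-disjoint cycles in $\cG$. We put $x^+=\max\{x,0\}$ and $[c]=\{1,\dots,c\}$. The field with $q$ elements is $\Fq$.

\section{Preliminaries: Index Codes and Savings}
\label{secprelim}
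A \textit{single unicast} problem is given by a \textit{side-information graph} $\cF$ whose vertices are the messages. The receiver that demands $v$ holds the set $N(v)$ of in-neighbours of $v$. Each message is a vector in $\Fq^t$. An index code of length $l$ maps the messages to $\Fq^l$ so that every receiver can decode its demand, and its rate is $l/t$. The \textit{broadcast rate} $\beta(\cF)$ is the infimum of the rates of all codes, linear or not, over all $t$. It does not depend on $q$. The least length of a linear code with $t=1$ is denoted by $l^*_q(\cF)$, and equals the minrank \cite{BBJK}.

A uniprior problem in which each message is held once and demanded once is given by an \textit{exchange graph} $\cD$. Its vertices are the receivers and its edges are the messages. A receiver holds its incoming edges and demands its outgoing edges. This is a single unicast problem in which $N(e)$ is the set of edges entering the tail of $e$, so the notation above applies to it. A \textit{generalized cycle} is an Eulerian exchange graph.

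\begin{remark}
Our edges point in the direction in which decoding runs, which is opposite to the convention of \cite{MaK}. Reversing the drawing affects neither the Eulerian property nor $\nu_e$. The letter $\cF$ is used when messages are vertices, and $\cD,\cG$ when they are edges.
\end{remark}

The messages $x_1,\dots,x_L$ of a cycle can be delivered by sending the $L-1$ differences $x_i-x_{i+1}$. Doing so on a largest decomposition of a generalized cycle $\cG$ with $n$ messages gives its \textit{cyclic code}, of length $n-\nu_e(\cG)$ \cite{MaK}.

\begin{definition}
A \textit{certificate} for a family of $r$ cycles with no common messages is an assignment of nonnegative weights to the messages, of total weight $r$, under which every cycle of the graph has weight at least $1$.
\end{definition}
A certified family is a largest one, and no fractional packing of cycles is larger. Thus the vector cyclic codes of \cite{YuN} cannot improve on it either.

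It is easier to count the transmissions saved than the transmissions made.
\begin{definition}
A set $\cR$ of assignments of values to the messages is \textit{recoverable} if, for every message $v$, any two members of $\cR$ that agree on $N(v)$ also agree at $v$. The \textit{saving} $\sigma$ of a problem is the supremum of $\frac1t\log_q|\cR|$ over all $t$ and all recoverable sets with values in $\Fq^t$. The \textit{scalar linear saving} $\slin$ is the largest dimension of a recoverable subspace with $t=1$.
\end{definition}

\begin{lemma}[\cite{AHLSW,GaR,Maz}]
\label{lemdual}
A single unicast problem with $n$ messages has $\beta=n-\sigma$ and $l^*_q=n-\slin$.
\end{lemma}
The reason is that a map is an index code exactly when its fibres are recoverable, and that the message space can be covered almost without waste by translates of a recoverable set.

In our converse proofs the messages are drawn uniformly from a recoverable set $\cR$, and entropies are taken to base $q^t$. Each message then has entropy at most $1$, each $v$ is a function of $N(v)$, and the total entropy is $h=\frac1t\log_q|\cR|$. If $\cR$ is a subspace and $t=1$, all joint entropies of messages are integers.

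We also need to apply $\sigma$ to variables of unequal entropies. The following lemma does this by a standard typicality argument.
\begin{lemma}
\label{lemscale}
Let $Z=(Z_v)$, indexed by the vertices of $\cF$, and $W$ be random variables with finite ranges. Suppose that each $Z_v$ is a function of $W$ and $(Z_u)_{u\in N(v)}$. Then for every $\lambda\geq0$,
\begin{equation}
\label{eqscale}
H(Z|W)\leq\lambda\,\sigma(\cF)+\sum_v\big(H(Z_v|W)-\lambda\big)^+ .
\end{equation}
\end{lemma}
\begin{IEEEproof}
The claim is unaffected by the base of the logarithm, so take base $q$. Put $\delta_v=(H(Z_v|W)-\lambda)^+$. Fix $\epsilon>0$ and take $r$ independent copies of $(Z,W)$. Call an outcome $(z,w)$ typical if $-\frac1r\log p(z|w)$ and all of the $-\frac1r\log p(z_v|w)$ are within $\epsilon/2$ of their means. For large $r$, some $w$ has typical outcomes of conditional probability at least $1/2$. Let $\cR$ be the set of the corresponding $z$. It is recoverable and has at least $q^{r(H(Z|W)-\epsilon)}$ members. Its coordinate $v$ takes at most $q^{r(H(Z_v|W)+\epsilon)}$ values.

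Let $t=\lceil r(\lambda+\epsilon)\rceil$. Divide the values of coordinate $v$ into at most $\lceil q^{r\delta_v}\rceil$ classes of size at most $q^t$. Choose one class for each $v$ so as to keep as much of $\cR$ as possible, and embed each chosen class in $\Fq^t$. The set obtained is recoverable, so
\[
r\big(H(Z|W)-\epsilon\big)-\sum_v\log_q\lceil q^{r\delta_v}\rceil\leq t\,\sigma(\cF).
\]
Divide by $r$, and let $r\to\infty$ and then $\epsilon\to0$.
\end{IEEEproof}

\section{Balancing a Uniprior Problem}
\label{secbalance}
Edges added to balance a graph create new cycles, and it may pay to give up the old code in favour of these. We therefore route all the added edges through a subgraph that can earn the same saving without them.

\subsection{The fence}
\begin{definition}[Fence]
Fix an integer $m\geq1$, and call a set of $2m$ parallel edges a \textit{bundle}. A \textit{fence} from a receiver $g$ to a receiver $g'$ has six further receivers $a_1,a_2,a_3,b_1,b_2,b_3$ and the following fifteen bundles.
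\begin{itemize}
\item The \textit{entries} $s_i$ from $g$ to $a_i$.
\item The bundles $y_{ij}$ from $a_i$ to $b_j$, for $i\neq j$.
\item The \textit{diagonal} bundles $y_{ii}$ from $b_i$ to $a_i$.
\item The \textit{exits} $o_j$ from $b_j$ to $g'$.
\end{itemize}
\end{definition}
Each $a_i$ and $b_j$ has two incoming and two outgoing bundles. These six receivers form the orientation of $K_{3,3}$ known as the $3$-fence \cite{GJR}. We use the name of a bundle for its value too, and put
\[
Y=(y_{ij})_{i\neq j},\qquad S=(y_{11},y_{22}).
\]

\begin{proposition}
\label{propfence}
Consider a recoverable set of an exchange graph that contains a fence, with no other edges at the $a_i$ and $b_j$. Then
\begin{enumerate}
\item $Y$ determines the diagonal bundles and the exits;
\item $S$ and the entries together determine the whole fence;
\item $H(Y)+H(S)\leq12m$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
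The first statement holds because $Y$ contains every edge entering a receiver $b_j$. For the second, $S$ and the entries give $y_{12},y_{13}$ at $a_1$ and $y_{21},y_{23}$ at $a_2$. These give $y_{33}$ at $b_3$, and then $y_{31},y_{32}$ at $a_3$.

For the third, let
\[
U=(s_1,y_{11},y_{32}),\qquad U'=(s_2,y_{22},y_{31}).
\]
From $U$ we obtain $y_{12},y_{13}$ at $a_1$, and then $y_{22}$ at $b_2$. From $U'$ we obtain $y_{21},y_{23}$ at $a_2$, and then $y_{11}$ at $b_1$. Hence each of $U,U'$ determines $S$, and together they determine $Y$. By submodularity, $H(Y)+H(S)\leq H(U)+H(U')\leq 6\cdot2m$.
\end{IEEEproof}

\subsection{A linear code for the fence}
The next proposition gives a code that meets this inequality. Two bundles' worth of information passes through the fence, while two more are chosen freely inside it. The code depends on an invertible commutator, as in Strassen's equations for tensors \cite{Str}. This is the reason for bundles of even size.

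\begin{proposition}
\label{propcode}
For every $q$ and $t$, there is an injective linear assignment of values to the fence, with four free bundle values $s_1,s_2,\mu_1,\mu_2$ as parameters, such that
\begin{enumerate}
\item the entries are $s_1$, $s_2$ and $-s_1-s_2$;
\item at each $a_i$ and $b_j$, the outgoing bundles are functions of the incoming ones;
\item the exits determine $s_1$ and $s_2$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
Write the value of a bundle as $(u,u')$ with $u,u'\in\Fq^{tm}$. Define $P(u,u')=(u',0)$ and $Q(u,u')=(0,u)$. Then
\[
(PQ-QP)(u,u')=(u,-u'),
\]
so $PQ-QP$ is invertible over every field. Let $C_1=0$, $C_2=I$ and $C_3=Q$. Put $s_3=-s_1-s_2$ and $\mu_3=-\mu_1-\mu_2$, and for all $i,j$ let
\[
y_{ij}=\mu_i+C_js_i,\qquad o_j=y_{1j}+Py_{2j}.
\]
The assignment is injective, since $y_{i1}=\mu_i$.

At $a_i$ we have $y_{ij}=y_{ii}+(C_j-C_i)s_i$. At $b_j$, the relation $y_{1j}+y_{2j}+y_{3j}=0$ gives $y_{jj}$, and hence $o_j$. Finally,
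\[
o_2-o_1=s_1+Ps_2,\qquad o_3-o_1=Qs_1+PQs_2 .
\]
Thus $(o_3-o_1)-Q(o_2-o_1)=(PQ-QP)s_2$. This determines $s_2$, and then $s_1$.
\end{IEEEproof}

\subsection{The balanced extension}
\begin{definition}[Balanced extension]
Let $\cD$ be an exchange graph with $m\geq1$ edges and no isolated receivers. Form $\widehat\cD$ by adding three receivers $g_0,g_1,g_2$ and the following.
\begin{itemize}
\item A fence from $g_0$ to $g_1$ and a fence from $g_1$ to $g_2$, both with bundles of size $2m$.
\item For each receiver $u$ of $\cD$, a set of $d^+_{\cD}(u)$ edges from $g_2$ to $u$ and a set of $d^-_{\cD}(u)$ edges from $u$ to $g_0$.
\item A set of $5m$ edges from $g_2$ to $g_0$.
\end{itemize}
\end{definition}
Each $g_i$ has $6m$ incoming and $6m$ outgoing edges. Each receiver $u$ of $\cD$ has $d^+_{\cD}(u)+d^-_{\cD}(u)$ of each. The graph is connected, so $\widehat\cD$ is a generalized cycle. It has fifteen new receivers and $68m$ messages.

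\begin{theorem}
\label{thmbalance}
For every such $\cD$ and every $q$,
\begin{align*}
\sigma(\widehat\cD)&=\sigma(\cD)+12m,\\
\slin(\widehat\cD)&=\slin(\cD)+12m,\\
\nu_e(\widehat\cD)&=\nu_e(\cD)+12m.
\end{align*}
Moreover, a certified family of cycles of $\cD$ extends in polynomial time to a certified decomposition of $\widehat\cD$.
\end{theorem}
\begin{IEEEproof}
We begin with the lower bounds on the savings. Let the edges of $\cD$ range over a recoverable set. Use Proposition \ref{propcode} in both fences, with the same $s_1,s_2$ and with independent pairs $\mu_1,\mu_2$. Copy $s_1,s_2$ onto $4m$ of the edges from $g_2$ to $g_0$, and put zero on all remaining edges. Each $g_i$ can find $s_1,s_2$ from its incoming edges, so the resulting set is recoverable. Six free bundles have been added, which is a saving of $12m$. If the original set is a subspace, so is the new one.

For the upper bounds, take any recoverable set of $\widehat\cD$, of total entropy $h$. Let $Y_1,S_1$ belong to the first fence and $Y_2,S_2$ to the second. Let $X$ be the values on the edges of $\cD$, and $T$ the values on the edges leaving $g_2$. For each fixed value of $T$, the possible values of $X$ form a recoverable set of $\cD$. Hence
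\begin{equation}
\label{eqinner}
H(X|T)\leq\sigma(\cD).
\end{equation}
Also, $T$ and $X$ determine all edges entering $g_0$, and so the entries of the first fence.

We now apply Proposition \ref{propfence} around the ring, from two starting points. The variable $Y_1$ determines all of the first fence except its entries, and hence the entries of the second fence. With $S_2$ it determines the second fence and $T$. Adding $X$ determines everything, so
\[
h\leq H(Y_1)+H(S_2)+\sigma(\cD).
\]
Similarly, $Y_2$ determines all of the second fence except its entries, and hence $T$. With $X$ and $S_1$ it determines the first fence, and then the entries of the second. Thus
\[
h\leq H(Y_2)+H(S_1)+\sigma(\cD).
\]
Adding these and using $H(Y_i)+H(S_i)\leq12m$ gives $h\leq12m+\sigma(\cD)$. In the scalar linear case, the possible values of $X$ given $T$ form a coset of a recoverable subspace. So (\ref{eqinner}), and with it the conclusion, holds with $\slin$ in place of $\sigma$.

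It remains to count cycles. Give weight $1$ to the $6m$ edges leaving $g_0$, and weight $1/2$ to the $12m$ diagonal edges of the two fences. The total is $12m$. A cycle that avoids $g_0$ lies in $\cD$ or among the six inner receivers of one fence, and in the latter case it uses at least two diagonal edges. So every cycle not contained in $\cD$ has weight at least $1$, and $\nu_e(\widehat\cD)\leq\nu_e(\cD)+12m$.

Conversely, take any family of edge-disjoint cycles of $\cD$. In each fence and for each $i<j$, add $m$ cycles of the form $a_i\to b_j\to a_j\to b_i\to a_i$. These $6m$ cycles can be chosen edge-disjoint. The unused edges form a balanced graph in which $g_0$ still has out-degree $6m$, so any decomposition of them has at least $6m$ cycles. This adds at least $12m$ cycles in all. A certificate for the original family, together with the weights above, certifies the result.
\end{IEEEproof}

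\begin{example}
\label{exm}
Let $\cD$ consist of the nine edges $y_{ij}$ of a fence, each taken once. The assignments $y_{ij}=\mu_i$ with $\mu_1+\mu_2+\mu_3=0$ are recoverable, and in any recoverable set $S$ determines everything. Hence $\sigma(\cD)=\slin(\cD)=2$. Every cycle uses at least two of the three diagonal edges, so $\nu_e(\cD)=1$, and fractional cycle packings have size at most $3/2$. By Theorem \ref{thmbalance}, $\widehat\cD$ has $612$ messages and broadcast rate $502$, while its cyclic code has length $503$.
\end{example}

\begin{remark}
\label{remnaive}
One new receiver would not have been enough in this example. Balance $\cD$ by a single receiver $g$, with edges $s_i$ from $g$ to $a_i$ and $o_j$ from $b_j$ to $g$. Then $Y$ determines all messages. The triples $(s_1,y_{21},y_{31})$ and $(s_2,y_{12},y_{32})$ each determine $(y_{12},y_{21})$, and together determine $Y$. Hence $h+H(y_{12},y_{21})\leq6$. Summing over the three pairs of indices gives $4h\leq18$. The saving $9/2$ is attained by using each of the six triangles and the three $4$-cycles of $\cD$ with weight $1/2$. The advantage over fractional cycle packing has therefore disappeared.
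\end{remark}

\subsection{Generalized cycles realise every single unicast rate}
The passage from side-information graphs to exchange graphs is the usual splitting of vertices. Given $\cF$, let $\cD_\cF$ have two receivers $v',v''$ and a \textit{main} edge $v'\to v''$ for each vertex $v$, and an edge $u''\to v'$ for each $u\in N(v)$.

\begin{lemma}
\label{lemsplit}
The problems $\cF$ and $\cD_\cF$ have the same $\sigma$ and the same $\slin$. A certified family of cycles of $\cF$ gives one of the same size in $\cD_\cF$.
\end{lemma}
\begin{IEEEproof}
In a recoverable set of $\cD_\cF$, each edge $u''\to v'$ is a function of the main edge of $u$. Restriction to the main edges is therefore injective, and its image is recoverable for $\cF$. In the other direction, copy the value of $u$ onto its main edge and onto all edges leaving $u''$. Both maps are linear. Cycles of the two graphs correspond, and the weight of a vertex can be placed on its main edge.
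\end{IEEEproof}

\begin{theorem}
\label{thmuniversal}
From any single unicast problem $\cF$ one can construct, in polynomial time, a generalized cycle $\cG$ and an integer $M$ such that $\beta(\cG)=\beta(\cF)+M$ and $l^*_q(\cG)=l^*_q(\cF)+M$ for every $q$.
\end{theorem}
\begin{IEEEproof}
Let $\cF$ have $k$ vertices and $\cD_\cF$ have $m$ edges. Let $\cG$ be the balanced extension of $\cD_\cF$. Lemma \ref{lemdual}, Lemma \ref{lemsplit} and Theorem \ref{thmbalance} give the claim with $M=56m-k$.
\end{IEEEproof}

\section{Prescribing the Loss of the Cyclic Code}
\label{secswitch}
We next build a problem that offers a choice between a code for $\cF$ and a prescribed number of disjoint cycles. We then show that no mixture of the two does better than the better of them.

\begin{definition}[Switch]
Let $\cF$ have vertex set $\mathbb Z_k$ with $k\geq2$, and let $c\geq1$ be an integer. The side-information graph $\cF_c$ has vertices $z_{v,j}$, $x_{v,j}$ and $w_{v,j}$, for $v\in\mathbb Z_k$ and $j\in[c]$, with
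\begin{align*}
N(z_{v,1})&=\{z_{u,c}:u\in N(v)\}\cup\{w_{v,1}\},\\
N(z_{v,j})&=\{z_{v,j-1},\,w_{v,j}\}\qquad(j\geq2),\\
N(x_{v,j})&=\{x_{v-1,j},\,w_{v,j}\},\\
N(w_{v,j})&=\{z_{v,j},\,x_{v,j}\}.
\end{align*}
\end{definition}
The $z$-vertices form a copy of $\cF$ in which each vertex is stretched into a path on $c$ vertices. The $x$-vertices form $c$ disjoint cycles of length $k$. Each $w_{v,j}$ lies on one $2$-cycle with $z_{v,j}$ and on another with $x_{v,j}$.

\begin{proposition}
\label{propswitch}
We have $\sigma(\cF_c)=kc+\max\{c,\sigma(\cF)\}$. The same holds with $\slin$ in place of $\sigma$.
\end{proposition}
\begin{IEEEproof}
Choose $w_{v,j}=z_{v,j}$ freely, and give each $x$-cycle one free common value. This saves $kc+c$. Alternatively, choose $w_{v,j}=x_{v,j}$ freely, and put $z_{v,j}=\zeta_v$ with $\zeta$ ranging over a recoverable set of $\cF$. These two constructions prove the lower bounds.

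For the upper bound, take a recoverable set of $\cF_c$, of total entropy $h$. Let $W,Z,X$ be the tuples of all $w$-, $z$- and $x$-values. Let $Z_j$ and $X_j$ be the parts of $Z$ and $X$ with second index $j$. Given $W$, any one value $x_{v,j}$ determines the whole cycle $X_j$. So for every $v$,
\[
\gamma_j:=H(X_j|W,Z)=H(x_{v,j}|W,Z)\leq1 .
\]
Fix $j$ for which $\gamma_j$ is largest, and call this value $\gamma$. Then
\begin{equation}
\label{eqX}
H(X|W,Z)\leq c\gamma .
\end{equation}

Put $\lambda_v=H(z_{v,j}|W)$ and $\delta_v=(\lambda_v+\gamma-1)^+$. Given $W$, we can follow the paths from layer $j$ to layer $c$, cross to layer $1$, and continue to layer $j$. This shows that $Z_j$ and $W$ determine $Z$. It also shows that $z_{v,j}$ is a function of $W$ and $(z_{u,j})_{u\in N(v)}$. Lemma \ref{lemscale}, applied to $Z_j$ with $\lambda=1-\gamma$, gives
\begin{equation}
\label{eqZ}
H(Z|W)\leq(1-\gamma)\,\sigma(\cF)+\sum_v\delta_v .
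\end{equation}

The terms $\delta_v$ are paid for by $W$. Since $w_{v,j}$ is a function of $z_{v,j}$ and $x_{v,j}$,
\begin{align*}
H(w_{v,j})&=H(z_{v,j},x_{v,j})-H(z_{v,j},x_{v,j}|w_{v,j})\\
&\leq2-H(z_{v,j}|W)-H(x_{v,j}|W,Z)\\
&=2-\lambda_v-\gamma .
\end{align*}
Also $H(w_{v,j})\leq1$, so $H(w_{v,j})\leq1-\delta_v$. The $w$-values in the other layers have entropy at most $1$ each. Therefore
\begin{equation}
\label{eqW}
H(W)\leq kc-\sum_v\delta_v .
\end{equation}
Adding (\ref{eqX}), (\ref{eqZ}) and (\ref{eqW}), we get
\[
h\leq kc+\gamma c+(1-\gamma)\,\sigma(\cF)\leq kc+\max\{c,\sigma(\cF)\}.
\]

In the scalar linear case we need (\ref{eqZ}) with $\slin$ in place of $\sigma$. Here $\gamma$ is $0$ or $1$. If $\gamma=1$, then $\delta_v=\lambda_v$, and the inequality is subadditivity for $Z_j$. If $\gamma=0$, the values of $Z_j$ on the members with $W=0$ form a recoverable subspace of $\cF$ of dimension $H(Z|W)$, which again gives the inequality.
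\end{IEEEproof}

\begin{proposition}
\label{propcert}
If $2c\geq k$, then $\cF_c$ has a certified family of $kc+c$ cycles.
\end{proposition}
\begin{IEEEproof}
Take the $kc$ cycles on the pairs $\{z_{v,j},w_{v,j}\}$ and the $c$ cycles on the $x$-vertices. Give weight $1-1/k$ to each $w$-vertex and $1/k$ to every other vertex. The total is $kc+c$.

A cycle through a $w$-vertex also contains one of its neighbours, so it has weight at least $1$. Any other cycle consists only of $x$-vertices or only of $z$-vertices. In the first case it has $k$ vertices. In the second it has at least $2c\geq k$, because $\cF$ has no loops.
\end{IEEEproof}

We can now combine the two constructions.
\begin{theorem}
\label{thmgap}
Let $\cF$ be a single unicast problem and $K$ a positive integer. In time polynomial in $K$ and the size of $\cF$, one can construct a generalized cycle $\cG$ and a certified decomposition of it with the following property. If $\cG$ has $n$ messages, then
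\begin{align}
\big(n-\nu_e(\cG)\big)-\beta(\cG)&=\big(K-\beta(\cF)\big)^+,\label{eqgap}\\
\big(n-\nu_e(\cG)\big)-l^*_q(\cG)&=\big(K-l^*_q(\cF)\big)^+\label{eqgaplin}
\end{align}
for every $q$.
\end{theorem}
\begin{IEEEproof}
We first arrange that $\cF$ has $k\geq2K$ vertices. Adding a vertex joined in both directions to all the others changes neither $\beta$ nor $l^*_q$. Indeed, every code has length at least $t$, and we may add the new message to its first $t$ symbols. The old receivers subtract it, and the new receiver can compute the old codeword. Conversely, setting the new message to zero gives a code for the old problem. We repeat this step as often as needed.

Let $c=k-K$, so that $2c\geq k$. Let $\cG$ be the balanced extension of $\cD_{\cF_c}$, and let $m$ be the number of edges of $\cD_{\cF_c}$. Proposition \ref{propcert}, Lemma \ref{lemsplit} and Theorem \ref{thmbalance} give a certified decomposition, with
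\[
\nu_e(\cG)=12m+kc+c .
\]
Proposition \ref{propswitch}, Lemma \ref{lemsplit} and Theorem \ref{thmbalance} give
\[
\sigma(\cG)=12m+kc+\max\{c,\sigma(\cF)\}.
\]
By Lemma \ref{lemdual}, the left side of (\ref{eqgap}) is $\sigma(\cG)-\nu_e(\cG)=(\sigma(\cF)-c)^+$, and $\sigma(\cF)-c=K-\beta(\cF)$. The same calculation with $\slin$ gives (\ref{eqgaplin}).
\end{IEEEproof}

\begin{example}
There are problems with $l^*_3(\cF)<l^*_2(\cF)$ \cite{LuS}. Taking $K=l^*_2(\cF)$ gives a generalized cycle whose cyclic code is an optimal scalar linear code over $\mathbb F_2$ but not over $\mathbb F_3$.
\end{example}

\section{Undecidability and Hardness Results}
We apply Theorem \ref{thmgap} to two known hard problems.

\subsection{Optimality among all codes}
\begin{proposition}[{\cite[Theorem 9]{Und}}]
\label{propund}
Given a single unicast problem $\cF$ and a positive integer $K$, the problem of deciding whether $\beta(\cF)<K$ is complete for the recursively enumerable sets.
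\end{proposition}

\begin{theorem}
\label{thmundecidable}
Given a generalized cycle $\cG$ with $n$ messages, the problem of deciding whether $\beta(\cG)<n-\nu_e(\cG)$ is complete for the recursively enumerable sets. In particular, it is undecidable whether the cyclic code of a generalized cycle is optimal. This remains true when a certified decomposition is part of the input.
\end{theorem}
\begin{IEEEproof}
The number $\nu_e(\cG)$ is computable. If the inequality holds, a search through all binary codes of all message lengths finds one of rate below $n-\nu_e(\cG)$. So the problem is recursively enumerable. By (\ref{eqgap}), the generalized cycle of Theorem \ref{thmgap} satisfies the inequality exactly when $\beta(\cF)<K$. Proposition \ref{propund} completes the proof.
\end{IEEEproof}

\begin{remark}
It follows that no computable function of $n$ bounds the message length $t$ needed to beat a suboptimal cyclic code, since such a bound would make the search finite.
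\end{remark}

\subsection{Scalar linear codes with two messages per receiver}
\begin{proposition}[\cite{Pee}]
\label{proppee}
For every fixed $q$, deciding whether $l^*_q(\cF)\leq3$ is NP-complete.
\end{proposition}

For linear codes, large receivers can be replaced by small ones.
\begin{lemma}
\label{lemsmall}
From a generalized cycle $\cG$ with a certified decomposition, one can construct in polynomial time a generalized cycle $\cG'$ with a certified decomposition of the same size, such that each receiver of $\cG'$ holds at most two messages and $\slin(\cG')=\slin(\cG)$ for every $q$.
\end{lemma}
\begin{IEEEproof}
Replace each receiver of in-degree $d\geq3$ by $d$ lanes, each leading from one of its incoming edges to one of its outgoing edges. List all pairs of lanes, and repeat the list $3d^2$ times. For each pair in turn, insert a new receiver through which the two lanes pass. This network is connected and acyclic, and its receivers have in-degree and out-degree two.

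By row and column elimination, every $d\times d$ matrix is a product of at most $3d^2$ matrices that each act on at most two coordinates. The network can therefore compute any linear map. In a recoverable subspace of $\cG$, the outgoing edges of a receiver are a linear function of its incoming edges, so the subspace extends to $\cG'$. Conversely, in a recoverable subspace of $\cG'$, the edges entering a network determine all edges inside it and leaving it. Restriction to the old edges is thus injective, and its image is recoverable. Hence $\slin(\cG')=\slin(\cG)$.

Every permutation of the lanes is a product of at most $d$ transpositions, so the decomposition lifts to $\cG'$. Keep the weights of the certificate and give weight zero to the new edges. The old edges on any cycle of $\cG'$ form a nonempty closed trail of $\cG$. This trail contains a cycle, so its weight is at least $1$.
\end{IEEEproof}

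\begin{theorem}
\label{thmnp}
Fix $q$. Given a generalized cycle in which each receiver holds at most two messages, together with a certified decomposition, it is NP-complete to decide whether some scalar linear code over $\Fq$ is shorter than the cyclic code. In particular, computing $l^*_q$ for such problems is NP-hard.
\end{theorem}
\begin{IEEEproof}
A proposed linear code can be checked by rank computations, so the problem is in NP. For hardness, apply Theorem \ref{thmgap} with $K=4$, followed by Lemma \ref{lemsmall}. The cyclic code of the result exceeds the optimal scalar linear length by $\slin-\nu_e=(4-l^*_q(\cF))^+$. This is positive exactly when $l^*_q(\cF)\leq3$, and Proposition \ref{proppee} applies.
\end{IEEEproof}

\begin{remark}
The bound of two messages cannot be lowered, since a generalized cycle with one message per receiver is a single cycle. Lemma \ref{lemsmall} uses linearity, and we do not claim Theorem \ref{thmundecidable} for a bounded number of messages per receiver. We also leave open whether one can decide if the lower bound $n-\tau_e$ of \cite{MaK} is attained.
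\end{remark}

\end{document}
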